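# Probing Prior Barriers: A Sharp Threshold for Instruction Selection in Bayesian Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) model supervised fine-tuning (SFT) as Bayesian updating against a *prior barrier* $B$, and they select instructions using barriers estimated from zero-shot responses. Within this model, we determine how much of the pretrained model's behavior a selector must observe in the worst case. A selector has *depth* $k$ if it observes this behavior on at most $k$ inputs at a time, with unlimited queries, precision and computation. Suppose that each instruction gives between $0$ and $M$ nats of evidence against each competing concept, with $M$ fixed, and that the budget $n$ satisfies $\log n\ll B\ll n$. We prove that selection has an all-or-nothing threshold at

$$k^\star=\sqrt{nB/\Gamma(M)},\qquad \Gamma(M)=\frac12+\sum_{l\ge1}\frac{lM}{\sinh (lM)}.$$

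Any constant factor above $k^\star$, a selector matches the best $n$-subset up to an exponentially small error. Any constant factor below $k^\star$, there are arbitrarily large pools in which $n$ instructions overcome the barrier, yet every reliable selector must take almost the whole pool. If an instruction can also favor a competitor by up to $h$ nats, the same law holds with $B+nh$ in place of $B$. For unbounded evidence, we locate the transition at every budget and depth to within $O(\log n)$ nats of barrier.

## 1 Introduction

Instruction selection seeks a small part of a large pool on which to fine-tune a pretrained model. Wang et al. (2026) study it in a Bayesian model, where pretraining supplies a prior over concepts and SFT must accumulate enough evidence to overcome the target's prior barrier. Their risk bound concerns randomly drawn instructions. Their selector, PASS, estimates barriers from the pretrained model's responses to single inputs and is evaluated empirically. Could a better selector of this kind be guaranteed to find a good subset whenever one exists?

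The obstacle is that zero-shot responses are averages over concepts. They show how much prior mass an instruction refutes, but not whether two instructions refute the same competitors. Pilot fine-tuning on a few examples reveals some of these overlaps. However, a competitor of tiny prior mass can still outweigh a tail target, so the overlaps must be known more precisely as the barrier grows.

This leaves two questions. **Q1. Impossibility.** How large can the pilots be while selection still fails, and can a larger budget compensate? **Q2. Sufficiency.** From what pilot size is near-optimal selection possible? We answer both for selectors that see the model only through its behavior, when the evidence per instruction lies in a fixed range $[0,M]$ and $\log n\ll B\ll n$.

For **Q1**, we construct arbitrarily many priors that behave identically on every set of $(1-\gamma)k^\star$ inputs, for any fixed $\gamma\in(0,1)$. Each prior is overcome by its own block of $n$ instructions, and by no subset that misses a $\gamma$ fraction of that block. The budget a selector needs therefore grows linearly with the pool, while the optimal budget stays at most $n$.

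For **Q2**, we show that exact probabilities on sets of $(1+\gamma)k^\star$ instructions determine the target's posterior mass after every $n$-subset, up to a common factor and an exponentially small relative error. Exhaustive search then finds a nearly optimal subset.

Approximate inclusion–exclusion already implies that depth $O(\sqrt{nB})$ suffices (Section 6). Our contributions are the unbounded failure of selection below that order and the exact location of the transition for every $M$.

## 2 Preliminary

This section recalls the model of Wang et al. (2026) and states the selection problem.

**Notations.** A concept $\theta$ is a conditional distribution $P_\theta(y\mid x)$, and $\theta^\star$ is the target. The prior $\pi$ is finitely supported, with $\pi(\theta^\star)>0$. Its *barrier* is $\log\frac{1-\pi(\theta^\star)}{\pi(\theta^\star)}$. This equals $B(r)$ of Wang et al. for small $r$ and reference measure $\frac12\delta_{\theta^\star}+\frac12\pi(\cdot\mid\theta\ne\theta^\star)$.

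The pool is $\{(x_i,y_i)\}_{i=1}^N$, with $P_{\theta^\star}(y_i\mid x_i)>0$. There may also be reference inputs, which cannot be selected. Instruction $i$ gives evidence

$$\epsilon_{i\theta}=\log\frac{P_{\theta^\star}(y_i\mid x_i)}{P_\theta(y_i\mid x_i)}$$

against $\theta$. For $B,h\ge0$ and $M\in(0,\infty]$, let $\mathcal C(B,M,h)$ contain the priors with barrier at most $B$ and with $-h\le\epsilon_{i\theta}\le M$ on their support. One can take $h=0$ whenever the target answers deterministically.

**Supervised fine-tuning.** Fine-tuning on a subset $S$ produces the Bayes posterior $q_S$. Define

$$Z_\pi(S)=\sum_\theta\pi(\theta)e^{-\sum_{i\in S}\epsilon_{i\theta}},\qquad O_\pi(S)=\sum_{\theta\ne\theta^\star}\frac{\pi(\theta)}{\pi(\theta^\star)}e^{-\sum_{i\in S}\epsilon_{i\theta}}.$$

Then $q_S(\theta^\star)=\pi(\theta^\star)/Z_\pi(S)=1/(1+O_\pi(S))$. The subset overcomes the barrier when the posterior odds $O_\pi(S)$ are small.

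**Problem definition.** A selector knows the pool, the target and the parameters $(B,M,h)$, but not $\pi$. It must return a subset of a prescribed size that makes $q_S(\theta^\star)$ large. We compare it with the best subset of size $n$.

## 3 Theoretical Analysis

We first define what a selector observes. We then give the lower bound, the matching upper bound, and a non-asymptotic version for unbounded evidence.

**Definition 1 (Probe depth).** The *depth-$k$ profile* of $\pi$ lists, for every set $X$ of at most $k$ inputs, the law of $(P_\theta(\cdot\mid x))_{x\in X}$ under $\theta\sim\pi$. A *depth-$k$ selector* is a possibly randomized selector that depends on $\pi$ only through this profile.

Depth $1$ determines all zero-shot response distributions. Depth $k$ determines every prediction after fine-tuning on $k-1$ distinct inputs, with any responses and any number of repetitions. It therefore covers any adaptive sequence of such pilots.

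PASS uses zero-shot samples together with embeddings, which have no counterpart in the Bayesian model. It has depth $1$ if the embedding map is regarded as fixed. Our lower bounds do not cover methods that extract further information about $\pi$ from the model's weights.

**Definition 2 (Critical depth).** The *effective barrier* is $\bar B=B+nh$. The *critical depth* is

$$k^\star=\sqrt{\frac{n\bar B}{\Gamma(M)}},\qquad \Gamma(M)=\frac12+\sum_{l\ge1}\frac{lM}{\sinh(lM)}.$$

The function $\Gamma$ is continuous and decreasing. It tends to $1/2$ as $M\to\infty$, and $\Gamma(M)\sim\pi^2/(4M)$ as $M\to0$.

**Theorem 1 (Indistinguishable Priors).** Fix $M\in(0,\infty)$ and $\gamma\in(0,1)$. There is $c>0$ such that the following holds whenever $n\ge2$, $c^{-1}\log n\le\bar B\le cn$ and $k\le(1-\gamma)k^\star$. For every $m$, there are a target, a pool made of disjoint blocks $I_1,\dots,I_m$ of size $n$, and priors $\pi_1,\dots,\pi_m\in\mathcal C(B,M,h)$ such that:

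1. all the priors have barrier exactly $B$ and the same depth-$k$ profile;
2. $O_{\pi_j}(I_j)\le e^{-c\bar B}$;
3. $O_{\pi_j}(S)\ge e^{c\bar B}$ whenever $|S|\ge n$ and $|S\cap I_j|\le(1-\gamma)n$.

*Proof.* See Appendix A.4.

The construction has a reference input $x_0$ on which every competitor is $M$ nats worse than the target. Let $\mathcal E(S)$ be the excess log-loss of the posterior predictive distribution at $x_0$.

**Corollary 1 (Budget Cannot Replace Depth).** In the setting of Theorem 1, let $N=mn$. Consider any depth-$k$ selector that returns $n'$ instructions, where $n\le n'\le N$. Under some $\pi_j$, its output $S$ satisfies

$$q_S(\theta^\star)\le e^{-c\bar B}\quad\text{and}\quad \mathcal E(S)\ge M-e^{M-c\bar B}$$

with probability at least $1-\frac{n'}{(1-\gamma)N}$. Under the same prior, $\mathcal E(I_j)\le e^{-c\bar B}$.

*Proof.* See Appendix A.4.

Since $m$ is arbitrary, no increase of the budget that is independent of the pool size helps. Knowing the barrier exactly does not help either. The failure occurs even for $h=0$, where all responses are correct and no instruction is ever harmful. A slightly larger depth removes it.

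**Theorem 2 (Near-Optimal Selection).** Fix $M\in(0,\infty)$ and $\gamma\in(0,1)$. There is $c>0$ such that the following holds whenever $c^{-1}\le\bar B\le cn$ and $k\ge(1+\gamma)k^\star$. For every pool with $N\ge n$ and every $\pi\in\mathcal C(B,M,h)$, the depth-$k$ selector of Section 4.3 returns an $n$-subset $\widehat S$ with

$$q_{\widehat S}(\theta^\star)\ge(1-e^{-c\bar B})\max_{|S|=n}q_S(\theta^\star).$$

*Proof.* See Appendix A.5.

These theorems add a second head–tail gap to the supervision gap of Wang et al. At a fixed budget, and within the stated range, the necessary pilot size grows as the square root of the effective barrier.

Larger barriers require depth proportional to $n$. Suppose that $h=0$, $n$ is large and $cn\le B\le(1-\gamma)Mn$, with $c$ from Theorem 1. Take the priors for barrier $cn$ and give the surplus odds to a competitor with evidence $M$ on every instruction. This adds at most $e^{-\gamma Mn}$ to $O_{\pi_j}(I_j)$, so depth $\Omega(n)$ is necessary. Depth $n$ is trivially sufficient.

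For $M=\infty$, the transition can be located at all scales. For $1\le d\le n$, let

$$\Lambda(n,d)=\frac12\log\frac{(n+d)!\,(n-d)!}{(n!)^2}=\sum_{l=1}^d\operatorname{artanh}\frac{2l-1}{2n+1}.$$

**Theorem 3 (Unbounded Evidence).** Let $M=\infty$, $1\le k<n$, $d=k+1$ and $\Lambda=\Lambda(n,d)$.

(a) For every pool with $N\ge n$ and every $\pi\in\mathcal C(B,\infty,h)$, the selector of Section 4.3 satisfies
$$q_{\widehat S}(\theta^\star)\ge(1-4e^{\bar B-\Lambda})\max_{|S|=n}q_S(\theta^\star).$$

(b) Suppose that $b=\bar B-\Lambda-\log(9d^2\sqrt{n+1})>0$. For every $m$ and $\gamma\in(0,1)$, there is a family as in Theorem 1, with the bound $e^{-\gamma b}$ in item 2 and $e^{\gamma^2b}$ in item 3.

*Proof.* See Appendix A.6.

## 4 Method

The lower bound has two modules. *M1* conceals the existence of a competitor that survives almost every instruction. *M2* conceals which instructions refute it. The matching selector rests on the converse of M1. Throughout, $a=e^{-M}$.

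### 4.1 M1: Concealing a Competitor

Let $\mathcal P(n,d)$ be the space of polynomials $\Psi(w)=\sum_{l=0}^n\psi_lw^l$ divisible by $(1-w)^d$. Write $\|\Psi\|_p$ for the $\ell^p$ norm of the coefficients, and put $A=d^2/n$.

We will use $\psi_l$ as a signed mass of concepts that err on $l$ out of $n$ instructions. The zero at $1$ makes this mass invisible below depth $d$. Fine-tuning multiplies $\psi_l$ by $a^l$. We want only $\psi_0$ to survive, while the total mass $\|\Psi\|_1$ stays within what the barrier allows. The next lemma shows that $\Gamma(M)$ is the exact cost.

**Lemma 1 (Cost of Concealment).** Fix $M\in(0,\infty)$ and $\Gamma'>0$.

(a) If $\Gamma'>\Gamma(M)$, there is $c_0>0$ with the following property. Along any sequence with $d/n\to0$ and $A/\log n\to\infty$, there is eventually a real $\Psi\in\mathcal P(n,d)$ with
$$\psi_0=1,\qquad\sum_{l\ge1}|\psi_l|a^l\le e^{-c_0A},\qquad\|\Psi\|_1\le e^{\Gamma'A}.$$

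(b) If $\Gamma'<\Gamma(M)$, there is $c_0>0$ such that the following holds whenever $d/n$ is small enough. Let $\Psi\in\mathcal P(n,d)$ satisfy $|\Psi|\le1$ on $|w|\le1$ and $|\Psi|\le\delta$ on $|w|\le a$, where $\delta\ge e^{-\Gamma'A}$. Then $|\Psi(a)|\le e^{-c_0A}\delta$.

*Proof.* See Appendix A.2.

### 4.2 M2: Concealing the Useful Block

M1 makes one subset hard to evaluate. A selector could still succeed by taking the union of a few candidate subsets. To prevent this, we hide the useful block among $m$ blocks at a cost independent of $m$. Let $e_j$ be the $j$-th unit vector.

**Lemma 2 (Concealing an Index).** For all $m,d\ge1$, there are nonnegative measures $\sigma_1,\dots,\sigma_m$ on $\{0,1\}^m$ with $\sigma_j(e_j)\ge1$, a common total mass $W\le9d^2$, and common marginals on every set of fewer than $d$ coordinates.

Combining the two modules turns any suitable polynomial into a hard selection problem.

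**Proposition 1 (From Polynomials to Priors).** Let $M\in(0,\infty]$. Let $\Psi\in\mathcal P(n,d)$ be real with $\psi_0=1$, and put $\eta=\sum_{l\ge1}|\psi_l|a^l$. Let $b,\nu>0$ be real numbers with $\nu\le M$ and $9d^2\|\Psi\|_1e^b\le e^{\bar B}$. For every $m$, there are a target, blocks $I_1,\dots,I_m$ of size $n$, and priors $\pi_j\in\mathcal C(B,M,h)$ with barrier $B$ and a common depth-$(d-1)$ profile, such that

$$O_{\pi_j}(I_j)\le e^b(e^{-\nu n}+9d^2\eta)+e^{\bar B}a^n,\tag{1}$$

$$O_{\pi_j}(S)\ge e^{b-\nu|S\cap I_j|}\qquad\text{whenever }|S|\ge n.\tag{2}$$

*Proof.* Both statements are proved in Appendix A.3.

### 4.3 The Matching Selector

The selector reads $Z_\pi(T)$ for all $|T|\le k$. This number is the pretrained model's joint probability of the responses in $T$, divided by the target's, so the depth-$k$ profile determines it. For each $n$-subset $S$, the selector computes

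$$\widehat Z(S)=\sup\{Z_{\pi'}(S):\ \pi'\in\mathcal C(B,M,h),\ Z_{\pi'}(T)=Z_\pi(T)\text{ for all }|T|\le k\}.$$

It returns a minimizer $\widehat S$. It uses exact probabilities and exhaustive search, and serves only to show that the necessary information is present.

## 5 Numerical Illustration

We evaluate the formulas above; no language models were trained.

| $M$ | 0.5 | 1 | 2 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|---|
| $\Gamma(M)$ | 4.935 | 2.467 | 1.234 | 0.652 | 0.505 | 0.5 |
| $k^\star/\sqrt{n\bar B}$ | 0.450 | 0.637 | 0.900 | 1.238 | 1.407 | 1.414 |

For a finite example, take the budget $n=5000$ used by Wang et al., with $M=\infty$, $h=0$ and an illustrative barrier $B=100$.

At depth $800$ we have $\Lambda\approx64.4$ and $b\approx15.7$. By Theorem 3(b) with $\gamma=1/2$, the hidden block gives the target posterior mass above $0.999$. Any subset of size at least $n$ that contains at most half of the block leaves it below $0.02$.

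At depth $1050$ we have $\Lambda\approx111.3$. Theorem 3(a) then guarantees at least $1-10^{-4}$ times the optimal posterior mass on every pool.

## 6 Related Work

**Selection with limited information.** Bayesian machine teaching usually assumes a known prior (Zhu, 2013; Singla et al., 2014). Dasgupta et al. (2019) show that teaching an unknown learner can fail without interaction and succeed with unrestricted interaction. Our theorems determine, for a Bayesian learner, the pilot size at which failure turns into success.

The closest information model is that of Downie et al. (2022). They show that values on sets of size $k$ cannot guarantee a ratio better than $k/n$ for general monotone submodular maximization. Balkanski et al. (2017) construct coverage functions that look symmetric on small sets, in order to rule out optimization from samples. J. T. Wang et al. (2024) prove that Shapley values cannot reliably compare subsets under unrestricted utilities. These results do not involve a barrier or give a threshold between near-exact selection and an unbounded budget.

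**Approximate inclusion–exclusion.** The probability of a union of $n$ events is determined by their $k$-wise intersections up to error $e^{-\Theta(k^2/n)}$ for $\sqrt n\le k<n$ (Linial and Nisan, 1990; Kahn et al., 1996; Buhrman et al., 1999). This implies Theorem 2 up to a constant factor in the depth. Bogdanov et al. (2016, 2019) develop the dual view through indistinguishable distributions, with an explicit construction for AND. These works concern the evaluation of one set. The new part of Theorem 3 is the passage to selection, at a cost independent of the pool size.

Aggarwal and Alman (2022) show that approximating $e^{-x}$ on $[0,R]$ to additive error $\delta$ takes degree $(1+o(1))\sqrt{R\log(1/\delta)}$ when $\log(1/\delta)\ll R\le\delta^{-o(1)}$. Setting $R=Mn$ and $\delta=e^{-B}$ suggests the threshold $\sqrt{MnB}$. As $M\to0$, the true threshold is $2/\pi$ times this value. The difference arises because selection needs only relative accuracy.

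**Analytic tools.** Borwein et al. (1999) study polynomials with bounded coefficients and a multiple zero at $1$. Polyanskiy et al. (2017) use related complex-analytic arguments for population recovery. Our proof of Lemma 1(a) discretizes a positive measure and applies Hermite's interpolation formula, a technique from weighted polynomial approximation (Pritsker and Varga, 1998).

## 7 Conclusion

In the Bayesian model of SFT, with evidence bounded by a fixed $M$ and $\log n\ll\bar B\ll n$, selection from observed behavior has a sharp worst-case threshold at depth $\sqrt{n\bar B/\Gamma(M)}$. In this range, no refinement of zero-shot scoring can guarantee success with a budget independent of the pool size. Such a guarantee needs larger pilots, access to the model's internals, or further assumptions on the prior.

We leave open the lower bound for $\bar B=O(\log n)$, the constant for finite $M$ when $\bar B$ is proportional to $n$, and efficient selection from noisy probes.

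## A Details of Theoretical Analysis

### A.1 Polynomials with a Multiple Zero at 1

For $|w|<1$, let
$$\mathsf P(w)=\tfrac12\operatorname{Re}\frac{1+w}{1-w}=\tfrac12+\operatorname{Re}\sum_{l\ge1}w^l.$$

**Lemma 3.** Let $\Psi\in\mathcal P(n,d)$ satisfy $|\Psi|\le1$ on the unit circle. As $d/n\to0$,
$$A^{-1}\log|\Psi(w)|\le-\mathsf P(w)+o(1),$$
uniformly in $\Psi$ and on compact subsets of $|w|<1$.

*Proof.* Put $\kappa=d/n$, $\xi_0=\operatorname{arsinh}\kappa$ and $\beta=e^{-\xi_0}$. Define
$$s(z)=\frac{z^{-1}-z}{2\kappa},\qquad R(z)=\Psi\Big(\frac{s(z)-1}{s(z)+1}\Big).$$
On $|z|=1$, the value $s(z)$ is imaginary, so $|R|\le1$. The rational function $R$ has a zero of order at least $d$ at $0$. Its only possible pole in the disc is at $-\beta$, with order at most $n$. The maximum principle gives
$$|R(z)|\le|z|^d\,\Big|\frac{1+\beta z}{z+\beta}\Big|^n\qquad(|z|<1).$$

For $w$ in a compact subset of the disc, put $s=(1+w)/(1-w)$ and $\xi=\operatorname{arsinh}(\kappa s)=\kappa s+O(\kappa^3)$. For small $\kappa$, the point $z=e^{-\xi}$ lies in the disc, and $R(z)=\Psi(w)$. Moreover,
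$$\log\frac{1+\beta z}{z+\beta}=\log\frac{\cosh((\xi+\xi_0)/2)}{\cosh((\xi-\xi_0)/2)}=\frac{\kappa^2s}{2}+O(\kappa^4).$$
Since $d\kappa=n\kappa^2=A$, we obtain $\log|\Psi(w)|\le-\frac A2\operatorname{Re}s+O(A\kappa^2)$. ∎

**Lemma 4.** Every $\Psi\in\mathcal P(n,d)$ satisfies $|\Psi(0)|\le e^{-\Lambda(n,d)}\|\Psi\|_2$. Equality holds for a real polynomial $E$ with $E(0)=1$. If $d/n\to0$ and $A/\log n\to\infty$, then $E_1=E/\|E\|_1$ satisfies $A^{-1}\log|E_1|\to-\mathsf P$ locally uniformly in $|w|<1$.

*Proof.* A coefficient vector belongs to $\mathcal P(n,d)$ exactly when it is orthogonal to all polynomials of degree below $d$ on $\{0,\dots,n\}$. The orthonormal discrete Chebyshev polynomials $p_l$ on this set satisfy (Szegő, 1975, §2.8), for $l<n$,
$$p_l(0)^2=\frac{(2l+1)(n!)^2}{(n-l)!\,(n+l+1)!}=r_l-r_{l+1},\qquad r_l=\frac{(n!)^2}{(n-l)!\,(n+l)!}.$$
The projection of $(1,0,\dots,0)$ onto $\mathcal P(n,d)$ therefore has squared norm $r_d=e^{-2\Lambda}$. Cauchy–Schwarz gives the inequality, and a multiple of the projection is $E$.

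Suppose that $E(w_0)=0$ with $0<|w_0|<1$. Multiplying by $(1-\bar w_0w)/(1-w/w_0)$ keeps $E$ in $\mathcal P(n,d)$ and preserves $E(0)$. By Parseval's identity, it multiplies $\|E\|_2$ by $|w_0|$, which contradicts extremality. Hence $u=A^{-1}\log|E_1|$ is harmonic in the disc.

We have $\|E\|_1\le\sqrt{n+1}\,e^\Lambda$ and $\Lambda\sim A/2$, so $u(0)\ge-\mathsf P(0)-o(1)$. Fix $r<1$. By Lemma 3, there are numbers $\varepsilon_n\to0$ such that the harmonic function $\varepsilon_n-\mathsf P-u$ is nonnegative on $|w|\le r$. Its value at $0$ tends to zero. By Harnack's inequality, it tends to zero uniformly on smaller discs. ∎

### A.2 Proof of Lemma 1

Put $g_l=a^l/(2\sinh lM)$, and define
$$g(w)=\operatorname{Re}\sum_{l\ge1}g_l(w^{-l}-w^l),\qquad H_t(w)=-\mathsf P(w)+g(w)+t\log|w|.$$
The function $g$ is harmonic on $a^2<|w|<a^{-2}$ and vanishes on $|w|=1$. The function $H_t$ is harmonic on $a^2<|w|<1$.

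Write $w=re^{i\varphi}$. Termwise evaluation at $r=a$, using $a^l(1+\coth lM)=1/\sinh lM$, gives

$$H_t=-\tfrac12-tM,\qquad r\,\partial_rH_t=t-D(\varphi),\qquad D(\varphi)=\sum_{l\ge1}\frac{l\cos l\varphi}{\sinh lM}.\tag{3}$$

Let $t^\star=D(0)=\max|D|$. Then $\Gamma(M)=\frac12+Mt^\star$.

**Part (a).** Fix $t>t^\star$ with $\frac12+tM<\Gamma'$.

*Step 1: a polynomial with growth $H_t$.* On the circle $\zeta=ae^{i\varphi}$, the measures $\mu_\pm=(t\pm D(\varphi))\,d\varphi/2\pi$ are positive and have mass $t$. Their moments are $\int\zeta^l\,d\mu_\pm=\pm lg_l$ for $l\ge1$. Expanding the logarithms gives, for $a<|w|<1/a$,
$$\int\log|w-\zeta|\,d\mu_-+\int\log|1-\zeta w|\,d\mu_+=g(w)+t\log|w|.$$

Let $J=\lceil tA\rceil$. Place points $\zeta_1^\pm,\dots,\zeta_J^\pm$ at equally spaced quantiles of $\mu_\pm$. Since $A\to\infty$, the measures $A^{-1}\sum_j\delta_{\zeta_j^\pm}$ converge weakly to $\mu_\pm$. Thus
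$$\Phi(w)=\prod_{j=1}^J(w-\zeta_j^-)(1-\zeta_j^+w)$$
satisfies $A^{-1}\log|\Phi|\to g+t\log|w|$ locally uniformly on $a<|w|<1/a$.

Because $J=o(n)$, we have $d^2/(n-2J)\sim A$. Take $E_1\in\mathcal P(n-2J,d)$ from Lemma 4, and put $F=E_1\Phi\in\mathcal P(n,d)$. Then

$$A^{-1}\log|F|\to H_t\ \text{ locally uniformly on }a<|w|<1,\qquad\max_{|w|=1}|F|\le e^{o(A)}.\tag{4}$$

*Step 2: interpolation.* By (3), $H_t$ is constant on $|w|=a$ and has positive radial derivative there. We can therefore fix $r_2\in(a,1)$, then $r_1\in(a,r_2)$ and $c_0>0$, such that
$$H_*:=\min_{|w|=r_2}H_t>-\tfrac12-tM,\qquad\max_{|w|=r_1}H_t\le H_*-3c_0.$$
These choices depend only on $M$ and $\Gamma'$. Define
$$Q(w)=\frac1{2\pi i}\oint_{|\zeta|=r_2}\frac{F(\zeta)-F(w)}{F(\zeta)(\zeta-w)}\,d\zeta.$$
This is a polynomial of degree below $n$. For $|w|\ne r_2$,
$$Q(w)=\mathbf 1\{|w|<r_2\}-\frac{F(w)}{2\pi i}\oint_{|\zeta|=r_2}\frac{d\zeta}{F(\zeta)(\zeta-w)}.$$
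Near $w=1$, it is $F$ times an analytic function, so $Q\in\mathcal P(n,d)$. By (4), eventually
$$|Q|\le e^{(1/2+tM)A}\ \text{ on }|w|=1,\qquad|Q-1|\le e^{-2c_0A}\ \text{ on }|w|=r_1.$$

*Step 3: coefficients.* Cauchy's estimates give
$$|Q_l|\le e^{(1/2+tM)A},\qquad|Q_l-\mathbf 1\{l=0\}|\le e^{-2c_0A}r_1^{-l}.$$
Take real parts of the coefficients, which preserves membership in $\mathcal P(n,d)$. Then divide by the constant term, which tends to $1$. The required bounds follow from $a<r_1$, $\frac12+tM<\Gamma'$ and $n+1=e^{o(A)}$.

**Part (b).** Let $t=(\Gamma'-\frac12)/M<t^\star$. Define $V=H_t+\Gamma'$ on $a\le|w|<1$ and $V=0$ on $|w|\le a$. By (3), $V$ is continuous and
$$V(a+\varrho e^{i\vartheta})=\frac{t-t^\star}{a}\,\varrho\max\{\cos\vartheta,0\}+O(\varrho^2).$$
Fix $\varrho<1-a$ so small that the mean of $V$ on this circle is negative. Call the mean $-3c_0$. Next fix $r\in(a+\varrho,1)$ so close to $1$ that $|g+t\log r|\le c_0$ on $|w|=r$.

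We may assume $\Psi\not\equiv0$. The function $u=A^{-1}\log(|\Psi|/\delta)$ is subharmonic, and $u\le0$ on $|w|\le a$. For small $d/n$, Lemma 3 gives
$$u\le\Gamma'-\mathsf P+c_0\le V+2c_0\qquad\text{on }|w|=r.$$
The maximum principle in the annulus $a<|w|<r$ then shows that $u\le V+2c_0$ throughout $|w|\le r$. The sub-mean-value inequality on $|w-a|=\varrho$ yields $u(a)\le-c_0$. ∎

### A.3 Proofs of Lemma 2 and Proposition 1

**Lemma 2.** For $l=1,\dots,d$, let $\alpha_l=(2l-1)\pi/(4d)$ and $\tau_l=\sin^2\alpha_l$. These are the zeros of the degree-$d$ polynomial $C$ defined by $C(\sin^2\alpha)=\cos2d\alpha$.

For every polynomial $p$ of degree below $d$, Lagrange interpolation gives $p(0)=\sum_l\lambda_lp(\tau_l)$, where
$$|\lambda_l|=\frac1{\tau_l|C'(\tau_l)|}=\frac{\cot\alpha_l}{d}.$$
Let $\beta_\tau$ be the law of $m$ independent Bernoulli$(\tau)$ bits. Define
$$\sigma_j(v)=\mathbf 1\{v=e_j\}+\sum_{l=1}^d\frac{|\lambda_l|-\lambda_lv_j}{\tau_l}\,\beta_{\tau_l}(v).$$
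Every term is nonnegative. For $|T|<d$, with the convention $0^0=1$,
$$\sum_v\sigma_j(v)\prod_{i\in T}v_i=0^{|T\setminus\{j\}|}-\sum_l\lambda_l\tau_l^{|T\setminus\{j\}|}+\sum_l|\lambda_l|\tau_l^{|T|-1}.$$
The first two terms cancel by interpolation. These moments, and hence the marginals, do not depend on $j$. Taking $T=\varnothing$ and using $\sin\alpha_l\ge(2l-1)/(2d)$ gives
$$W=\sum_l\frac{|\lambda_l|}{\tau_l}\le8d^2\sum_{l\ge1}(2l-1)^{-3}\le9d^2.\qquad∎$$

**Proposition 1.** *Pool and concepts.* Responses are binary. Block $I_j$ consists of the instructions $(x_{ij},1)$ for $i=1,\dots,n$, and there is one reference input $x_0$. The target has $P_{\theta^\star}(1\mid x_{ij})=e^{-h}$ and $P_{\theta^\star}(1\mid x_0)=1$.

For $(u,v)\in\{0,1\}^n\times\{0,1\}^m$, define a competitor by
$$P_{u,v}(1\mid x_{ij})=e^{-\max\{Mu_i,\ \nu v_j\}},\qquad P_{u,v}(1\mid x_0)=a,$$
with the convention $\infty\cdot0=0$. Its evidence on each instruction lies in $[-h,M]$.

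*Priors.* Put $\phi(u)=\psi_{|u|}/\binom n{|u|}$, where $|u|=\sum_iu_i$. For $|T|=l<d$,
$$\sum_u\phi(u)\prod_{i\in T}u_i=\frac{(n-l)!}{n!}\Psi^{(l)}(1)=0.$$
So the signed measure $\phi$ has zero marginals on every set of fewer than $d$ coordinates. Its positive and negative parts $\phi^+$ and $\phi^-$ each have mass $\|\Psi\|_1/2$. Define

$$\omega_j=\phi^+\otimes\delta_{e_j}+\phi^-\otimes(\sigma_j-\delta_{e_j})=\phi\otimes\delta_{e_j}+\phi^-\otimes\sigma_j.\tag{5}$$

The first form shows that $\omega_j\ge0$. Its mass is $W\|\Psi\|_1/2$.

Give the target weight $1$, and give the competitors the weights $e^{b-nh}\omega_j$. By hypothesis, the competitor weights total at most $e^B$. Add the shortfall, which does not depend on $j$, to the competitor $(\mathbf 1,\mathbf 0)$. Normalizing gives a prior $\pi_j$ with barrier exactly $B$.

*Profiles.* A competitor's behavior on fewer than $d$ inputs depends on fewer than $d$ coordinates of $u$ and fewer than $d$ coordinates of $v$. On these coordinates, $\phi\otimes\delta_{e_j}$ has zero marginal. The marginal of $\phi^-\otimes\sigma_j$ does not depend on $j$, by Lemma 2. The second form of (5) shows that the profiles agree.

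*Odds.* Since $\phi(\mathbf 0)=1$, the only atom of $\omega_j$ with $u=\mathbf 0$ is $(\mathbf 0,e_j)$, and it has mass $1$. It contributes
$$e^{b-nh}\,e^{h|S|-\nu|S\cap I_j|}$$
to $O_{\pi_j}(S)$. This proves (2).

For $S=I_j$, this atom contributes $e^{b-\nu n}$. Every competitor $(u,v)$ has likelihood ratio at most $e^{nh}a^{|u|}$ on $I_j$. The other atoms of $\omega_j$ therefore contribute at most
$$e^b\sum_{u\ne\mathbf 0}\big(\phi^+(u)+(W-1)\phi^-(u)\big)a^{|u|}\le e^bW\eta.$$
The added shortfall contributes at most $e^{\bar B}a^n$. This proves (1). ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** It suffices to prove that items 1–3 eventually hold along every sequence with $\bar B/\log n\to\infty$ and $\bar B/n\to0$, with an exponent depending only on $M$ and $\gamma$. Indeed, counterexamples for $c=1,\frac12,\frac13,\dots$ would form such a sequence.

Take $d=\lfloor(1-\gamma)k^\star\rfloor+1>k$. Then $A\Gamma(M)/\bar B\to(1-\gamma)^2$, $d/n\to0$ and $A/\log n\to\infty$. Lemma 1(a) with $\Gamma'=\Gamma(M)/(1-\gamma)$ gives a polynomial with
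$$\|\Psi\|_1\le e^{(1-\gamma+o(1))\bar B},\qquad\eta\le e^{-c_1\bar B},$$
where $c_1>0$ depends only on $M$ and $\gamma$.

Set $b=\frac12\min\{\gamma,c_1\}\bar B$ and $\nu=(1+\gamma)b/n$. Since $d^2=e^{o(\bar B)}$ and $\nu\to0$, Proposition 1 eventually applies. It gives item 1, and (1) gives
$$O_{\pi_j}(I_j)\le e^{-\gamma b}+9d^2e^{-c_1\bar B/2}+e^{\bar B-Mn},$$
which is eventually at most $e^{-\gamma^2b}$. For $S$ as in item 3, (2) gives
$$O_{\pi_j}(S)\ge e^{b-(1+\gamma)(1-\gamma)b}=e^{\gamma^2b}.\qquad∎$$

**Corollary 1.** The selector's output has the same law under all the priors. A set of size $n'$ has more than $(1-\gamma)n$ elements in at most $n'/((1-\gamma)n)$ blocks. Averaging over $j$ gives an index with
$$\Pr\{|S\cap I_j|>(1-\gamma)n\}\le\frac{n'}{(1-\gamma)N}.$$
Outside this event, item 3 applies. For a subset with posterior odds $O$, the excess loss at $x_0$ is $\log\frac{1+O}{1+aO}$. This lies between $M-e^M/O$ and $O$, which gives both loss bounds. ∎

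### A.5 Proof of Theorem 2

Call $\pi'\in\mathcal C(B,M,h)$ *consistent* if $Z_{\pi'}(T)=Z_\pi(T)$ for all $|T|\le k$. Suppose that, for some $\rho<1$,

$$Z_\pi(S)\ge(1-\rho)Z_{\pi'}(S)\qquad\text{for all consistent }\pi'\text{ and all }|S|=n.\tag{6}$$

The prior $\pi$ is itself consistent, so for every $n$-subset $S$,
$$(1-\rho)Z_\pi(\widehat S)\le(1-\rho)\widehat Z(\widehat S)\le(1-\rho)\widehat Z(S)\le Z_\pi(S).$$
Hence $q_{\widehat S}(\theta^\star)\ge(1-\rho)q_S(\theta^\star)$. It remains to prove (6).

Put $\Gamma'=\Gamma(M)/(1+\gamma)$. By continuity, choose $M'>M$ with $\Gamma(M')>\Gamma'$, and let $a'=e^{-M'}$. Since $h\le c$, we have $M+h\le M'$ when $c$ is small. Then
$$p_{i\theta}=\frac{1-e^{-h-\epsilon_{i\theta}}}{1-a'}\in[0,1].$$

Fix an $n$-subset $S$, and define
$$G_\pi(w)=\sum_\theta\pi(\theta)\prod_{i\in S}\big(1-p_{i\theta}(1-w)\big).$$
This polynomial has degree at most $n$, and its coefficients are nonnegative and sum to $1$. Also,

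$$G_\pi(a')=e^{-nh}Z_\pi(S)\ge e^{-nh}\pi(\theta^\star)\ge\tfrac12e^{-\bar B}.\tag{7}$$

The coefficient of $(1-w)^l$ in $G_\pi$ is a fixed linear combination of the numbers $Z_\pi(T)$ with $|T|\le l$. Thus $G_{\pi'}-G_\pi$ is divisible by $(1-w)^{k+1}$ for every consistent $\pi'$.

Let $d=\lceil(1+\gamma)k^\star\rceil\le k$ and $\Psi=(G_{\pi'}-G_\pi)/2\in\mathcal P(n,d)$. Then $|\Psi|\le1$ on the unit disc. On $|w|\le a'$,
$$|\Psi|\le\delta:=\max\{G_\pi(a'),G_{\pi'}(a')\}.$$
For small $c$, the ratio $d/n$ is small and $\Gamma'A\ge(1+\gamma)\bar B\ge\bar B+\log2$. By (7), $\delta\ge e^{-\Gamma'A}$. Lemma 1(b), applied with $M'$, gives
$$|Z_{\pi'}(S)-Z_\pi(S)|\le2e^{-c_0A}\max\{Z_\pi(S),Z_{\pi'}(S)\}.$$
This proves (6) with $\rho=2e^{-c_0A}$. Since $A\ge\bar B/\Gamma(M)$ and $\bar B\ge1/c$, we have $\rho\le e^{-c\bar B}$ for small $c$. ∎

### A.6 Proof of Theorem 3

**Part (a).** Define $G_\pi$ as in Appendix A.5, with $a'=0$. For consistent $\pi'$, the difference $G_{\pi'}-G_\pi$ lies in $\mathcal P(n,d)$ and has $\ell^2$ norm at most $2$. Lemma 4 and (7) give
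$$|G_{\pi'}(0)-G_\pi(0)|\le2e^{-\Lambda}\le4e^{\bar B-\Lambda}G_{\pi'}(0).$$
This is (6) with $\rho=4e^{\bar B-\Lambda}$. The claim is trivial if $\rho\ge1$.

**Part (b).** Apply Proposition 1 to the polynomial $E$ of Lemma 4, with $\nu=(1+\gamma)b/n$. Its hypothesis holds because $\|E\|_1\le\sqrt{n+1}\,e^\Lambda$. Here $a=\eta=0$, so (1) gives $O_{\pi_j}(I_j)\le e^{-\gamma b}$. If $|S|\ge n$ and $|S\cap I_j|\le(1-\gamma)n$, then (2) gives $O_{\pi_j}(S)\ge e^{\gamma^2b}$. ∎
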